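# The Exact Law of the Optimal Cost in Random Assignment and Random Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $C_n$ be the cost of the cheapest assignment in an $n\times n$ matrix of independent mean 1 exponentials. Nair, Prabhakar and Sharma, and independently Linusson and Wästlund, proved Parisi's formula for the mean of $C_n$. We show that $C_n$ has the same law as an explicit integral built from $2n$ independent exponentials. The identity extends to the problem in which the rows and the columns carry two arbitrary matroids, provided the costs are independent exponentials whose rates have product form. As applications we prove central limit theorems for the cheapest $d$-factor of the complete bipartite multigraph with Poisson edge costs, for each fixed $d$, and for the traveling salesman problem on $K_{n,n}$ with mean 1 exponential costs.

## 1. INTRODUCTION

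Consider an $m\times n$ matrix of independent mean 1 exponential costs. Let $C_{k,m,n}$ be the least sum of $k$ entries in distinct rows and columns, and write $C_n=C_{n,n,n}$. Parisi [16] and Coppersmith and Sorkin [5] conjectured that

$$\mathbb E\,C_n=\sum_{i=1}^n\frac1{i^2},\qquad \mathbb E\,C_{k,m,n}=\sum_{i,j\ge0,\ i+j<k}\frac1{(m-i)(n-j)}.\tag{1.1}$$

Both formulas were proved in [15] and in [12]. Nair, Prabhakar and Sharma [15] write $C_{k,m,n}$ as a sum of increments between near-optimal matchings and show that each increment is exponential. The increments are dependent, so this determines only the mean.

In this paper we describe the whole law. If $X_1,Y_1,\dots,X_n,Y_n$ are independent mean 1 exponentials, then for every $n$,

$$C_n\overset d=\int_0^{\max_iX_i}\frac{1+\#\{i:X_i\le t<X_i+Y_i\}}{1+\#\{i:X_i\le t\}}\,dt.\tag{1.2}$$

As $n\to\infty$ the integrand tends to $t/(e^t-1)$, whose integral is $\zeta(2)$.

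Our main result, Theorem 2.4, shows that (1.2) is an instance of an identity for matroids. Require the chosen rows to form a basis of one matroid, and the chosen columns a basis of another. Then (1.2) still holds if the numerator counts the coloops of a Poisson sample from the first matroid and the denominator is read from an independent sample of the second.

In Section 6 we apply the theorem to $d$-factors and to tours. We show that the cheapest 2-factor of the bipartite Poisson multigraph has $O(\log n)$ cycles on average, and that the cost of the cheapest tour of $K_{n,n}$ has Gaussian fluctuations of order $n^{-1/2}$.

### 1.1. Background and Related Work

Aldous [1] proved that $\mathbb E\,C_n\to\zeta(2)$. Alm and Sorkin [2] computed exact distributions in small cases, and Nair [14] proposed to reach the general distribution through the increments of [15].

Buck, Chan and Robbins [3] introduced rates of product form and an associated urn process. Wästlund [18] used the urn to compute moments and found that $n\operatorname{Var}C_n\to4\zeta(2)-4\zeta(3)$. Hessler and Wästlund [9] extended the urn method to matroid constraints on both sides, which is the setting used here.

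Two recent papers are closest to ours. Wästlund [20] shows that the moment generating function of $C_{k,m,n}$ is rational and can be computed efficiently. For ordinary assignments, our theorem gives an explicit random variable with that generating function. Mordant [13] proves a central limit theorem for the assignment problem. He changes variables to an optimal dual solution and approximates the resulting matrix-tree factor. We also change variables to a dual solution, but we choose the one given by the column-deletion costs of [15]. For this choice the tree factor can be evaluated exactly, for all matroids. Column-deletion costs also appear in Xu's formula for the mean with general i.i.d. rows [21], and spanning trees attached to optimal assignments are studied in [4].

For tours in the complete graph, Frieze [8] showed that the cheapest 2-factor has $O(n/\log n)$ cycles and can be turned into a tour at cost $o(1)$. Wästlund [19] found the limiting cost $2.0415\ldots$. An error of $o(1)$ is too large to see the fluctuations. In the bipartite case we reduce it to $O(n^{-2/3}\log^6n)$.

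Several of our tools are classical. Our dual solutions are weight splittings in the sense of Frank [7]. Conditioning on an optimal basis of a random linear program is the method of [6]. The tree count in Lemma 4.3 is the computation behind the additive coalescent [17], and patching cycles goes back to Karp [10].

Section 2 states the main theorem and its first consequences, and Section 3 sketches the proof. Section 4 contains the combinatorial part of the proof and Section 5 the probabilistic part. Section 6 treats factors and tours.

### 1.2. Conventions

1. The exponential law of rate $\lambda$ is written $\exp(\lambda)$. We put $H_n=\sum_{i\le n}1/i$ and $\bar Z=Z-\mathbb EZ$.
2. Matroids are finite and loopless. In a multiset, two copies of an element are parallel. A *coloop* of a multiset is a member whose removal lowers the rank.
3. A *spanning circuit* of a matroid of rank $\rho$ is a multiset of size $\rho+1$ from which the removal of any one member leaves a basis.
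4. For weights $a_i$, we write $a(F)=\sum_{i\in F}a_i$.
5. We use the *Mecke formula* [11, Chapter 4]. For a Poisson process $\mathcal E$ of intensity $\mu$ and $f\ge0$,
$$\mathbb E\sum_{e_1,\dots,e_q\in\mathcal E\ \text{distinct}}f(e_1,\dots,e_q,\mathcal E\setminus\{e_1,\dots,e_q\})=\int\mathbb Ef(e_1,\dots,e_q,\mathcal E)\,d\mu^q .$$

## 2. PRELIMINARIES

Let $\mathsf M$ be a matroid on a set $A$ of rows and $\mathsf N$ a matroid on a set $B$ of columns, both of rank $k\ge1$. Matroids of larger rank can first be truncated to rank $k$. Fix positive weights $a_i$ and $b_j$, and let the costs $c_{ij}\sim\exp(a_ib_j)$ be independent.

**Definition 2.1 (Costs).** An *assignment* is a matching of a basis of $\mathsf M$ to a basis of $\mathsf N$. Let $C$ be the least cost of an assignment. For $j\in B$, let $S_j$ be the least cost of a matching of size $k-1$ whose rows are independent and whose columns, together with $j$, form a basis.

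**Definition 2.2 (Row process).** Each row $i$ arrives at the times of an independent Poisson process of rate $a_i$. Let $R_t$ be the rank, and $I_t$ the number of coloops, of the multiset of arrivals in $[0,t]$. Let $\tau_r$ be the first time at which $R_t=r$.

**Definition 2.3 (Column flag).** A *flag* is a maximal chain of flats $\emptyset=G_0\subset\dots\subset G_k=B$ of $\mathsf N$. Its *classes* and their cumulative weights are

$$K_r=G_{k-r}\setminus G_{k-r-1},\qquad \beta_r=b(K_0\cup\dots\cup K_r),\qquad 0\le r<k.$$

Let $r(j)$ be the index of the class containing $j$. To obtain the *random flag*, let each column $j$ arrive at rate $b_j$, independently of the row process, and record the successive spans of the arrivals. A given flag then has probability $\prod_r b(K_r)/\beta_r$.

**Theorem 2.4.** *With the row process and the random flag as above,*

$$\Big(C,\ (C-S_j)_{j\in B}\Big)\overset d=\left(\int_0^{\tau_k}\frac{1+I_t}{\beta_{R_t}}\,dt,\ \Big(\int_{\tau_{r(j)}}^{\tau_k}\frac{dt}{\beta_{R_t}}\Big)_{j\in B}\right).$$

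We draw some consequences before giving the proof.

**Corollary 2.5.** *Let $k\le\min(m,n)$, let $X_1,Y_1,\dots,X_m,Y_m$ be i.i.d. $\exp(1)$, and let $X_{(k)}$ be the $k$th smallest $X_i$. Then*

$$C_{k,m,n}\overset d=\int_0^{X_{(k)}}\frac{1+\#\{i:X_i\le t<X_i+Y_i\}}{n-k+1+\#\{i:X_i\le t\}}\,dt.$$

*Proof.* Take uniform matroids of rank $k$ and unit weights, so that $\beta_r=n-k+1+r$. Let $X_i$ and $X_i+Y_i$ be the first two arrival times of row $i$. Before $\tau_k$, the rank is the number of rows that have arrived, and the coloops are the rows that have arrived exactly once. ∎

In this case the distinct values of $S_j$ are the weights of the V-matchings of size $k-1$ in [15]. List them in increasing order, followed by $C$. By Theorem 2.4 the successive gaps are distributed as $(\tau_{r+1}-\tau_r)/\beta_r$. They are therefore independent exponentials of rates $(m-r)(n-k+1+r)$, which recovers [15, Theorem 6.3].

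**Lemma 2.6.** *For $0\le r\le k$, we have $\mathbb E\int_0^\infty I_t\mathbf 1\{R_t=r\}\,dt=\mathbb E\tau_r$.*

*Proof.* The case $r=0$ is trivial. For $r\ge1$, the Mecke formula gives

$$\mathbb E[I_t;\,R_t=r]=t\sum_ia_i\,\mathbb P(R_t=r-1,\ i\text{ is not spanned at time }t).$$

The sum is the density of $\tau_r$ at $t$. ∎

It follows that $\mathbb E\int_{\tau_r}^{\tau_{r+1}}(1+I_t)\,dt=\mathbb E\tau_{r+1}$, and hence $\mathbb EC=\sum_{r<k}\mathbb E\tau_{r+1}\,\mathbb E\beta_r^{-1}$. In Corollary 2.5 we have $\mathbb E\tau_{r+1}=\sum_{i\le r}1/(m-i)$, and we obtain (1.1).

The theorem has content even when the columns impose no constraint.

**Corollary 2.7.** *Give the elements of $\mathsf M$ independent $\exp(a_i)$ costs. The least cost of a basis has the law of $\int_0^{\tau_k}(1+I_t)\,dt$.*

*Proof.* Let $\mathsf N$ be uniform of rank $k$ on $N$ columns of weight $1/N$. The row minima are independent $\exp(a_i)$ variables. As $N\to\infty$ they lie in distinct columns with probability tending to 1, and $\beta_r\to1$. ∎

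For example, let the edges of a connected graph arrive as Poisson processes. The weight of the minimum spanning tree is distributed as the integral of one plus the number of bridges, taken up to the time at which the arrivals connect the graph.

## 3. A SKETCH OF THE PROOF OF THEOREM 2.4

The proof has three steps.

1. We define a special dual solution, called a certificate. An instance has at most one, and it determines $C$ and all the $S_j$.
2. We compute the expected number of certificates with prescribed dual values. This requires a weighted count of trees, and the count factorizes.
3. We recognize the answer as the probability density of the row process, run with the clock $dt/\beta_{R_t}$. The expected number of certificates is therefore 1. By uniqueness, a certificate exists almost surely and has this density.

The definition of a certificate is suggested by [15, Lemma 4.10], which says that the column-deleted optima together use exactly two entries of each row. Two copies of a row form a circuit. For a general matroid, we allow arbitrary circuits.

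## 4. SOME COMBINATORIAL PROPERTIES OF CERTIFICATES

In this section $\mathcal E$ is a fixed set of *edges* $(i,j,c)\in A\times B\times(0,\infty)$. Each pair $(i,j)$ has a cheapest edge, whose cost is $c_{ij}$.

A *frame* consists of:

- a flag of $\mathsf N$, with heights $y_0>\dots>y_{k-1}>0$ for its classes;
- a chain of flats $\emptyset=F_0\subsetneq\dots\subsetneq F_{p+1}=A$ of $\mathsf M$, where $p\ge0$, with heights $u_1>\dots>u_p>u_{p+1}=0$ for its *layers* $A_l=F_l\setminus F_{l-1}$.

Write $y(j)$ for the height of the class of $j$, and $u(i)$ for the height of the layer of $i$. Let $\mathsf M_l=(\mathsf M|F_l)/F_{l-1}$, and let $\rho_l$ be its rank.

**Definition 4.1 (Certificate).** Call an edge $(i,j,c)$ *tight* if $c=y(j)-u(i)$. A frame is a *certificate* for $\mathcal E$ if the following hold.

(a) Every edge satisfies $c\ge y(j)-u(i)$.

(b) For $l\le p$, the rows of the tight edges in $A_l$, counted with multiplicity, form a spanning circuit of $\mathsf M_l$. Those in $A_{p+1}$ form a basis of $\mathsf M_{p+1}$.

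(c) The $k+p$ tight edges, viewed as joining layers to classes, form a spanning tree on the $p+1$ layers and $k$ classes.

For example, take ordinary assignment with $k=2$ and the matrix

$$\begin{array}{|c|c|}\hline \mathbf 2&\mathbf 1\\ \hline \mathbf 5&7\\ \hline\end{array}$$

The heights $y=(5,4)$ and $u=(3,0)$ give a certificate, with the tight entries in bold. Here $C=5+4-3=6$, $S_1=6-5$ and $S_2=6-4$.

**Lemma 4.2.** *There is at most one certificate. If it exists, then*

$$C=\sum_ry_r-\sum_l\rho_lu_l,\qquad S_j=C-y(j).\tag{4.1}$$

*An optimal assignment is obtained by rooting the tree at $A_{p+1}$ and taking the edge from each class to its parent.*

*Proof.* An independent set meets a flat in at most as many elements as the rank of that flat. The sublevel sets of $y$ and the superlevel sets of $u$ are the flats of the frame. Hence every basis $J$ of $\mathsf N$ and every independent set $X$ of $\mathsf M$ satisfy

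$$\sum_{j\in J}y(j)\ge\sum_ry_r,\qquad\sum_{i\in X}u(i)\le\sum_l\rho_lu_l .$$

Put $\Gamma=\sum_ry_r-\sum_l\rho_lu_l$. By (a), $C\ge\Gamma$ and $S_j\ge\Gamma-y(j)$.

A set with one column from each class is a basis of $\mathsf N$. A union of independent sets of the minors $\mathsf M_l$ is independent in $\mathsf M$. Root the tree at $A_{p+1}$ and take the parent edge of each class. This uses all the tight edges of $A_{p+1}$, and all but one of those of each other layer. By (b), it is an assignment of cost $\Gamma$.

Next, root the tree at the class of $j$ and take the parent edge of each other class. Now every layer loses exactly one edge. Since $u_{p+1}=0$, we get a candidate for $S_j$ of cost $\Gamma-y(j)$. This proves (4.1).

By (4.1), $\mathcal E$ determines the function $y$. For $h>0$ we also have

$$\{i:u(i)\ge h\}=\operatorname{span}\{i:\ y(j)-c\ge h\text{ for some edge }(i,j,c)\}.$$

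Indeed, the left side is a flat that contains the right side by (a), and by (b) it is spanned by rows of tight edges with $y(j)-c\ge h$. So $\mathcal E$ determines $u$ as well. The two functions determine the frame. ∎

We now count the possible trees. Fix a frame whose heights are distinct. For $l\le p$, let $\nu_l$ be the number of classes higher than $u_l$, and put

$$\delta_l=\nu_l-(\rho_1+\dots+\rho_{l-1}).$$

Call the frame *admissible* if $\delta_l>\rho_l$ for all $l\le p$.

Give layer $l\le p$ a list of $\rho_l+1$ slots, and give the last layer $\rho_{p+1}$ slots. A *wiring* joins each slot to a class higher than its layer, in such a way that the layers and classes form a spanning tree. Its weight is the product, over the slots, of the $b$-weight of the chosen class. Let $Z$ be the total weight of all wirings.

**Lemma 4.3.** *If the frame is not admissible, then $Z=0$. Otherwise,*

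$$Z=\rho_{p+1}!\ \prod_{r<k}b(K_r)\ \prod_{l\le p}(\rho_l+1)!\binom{\delta_l-1}{\rho_l}\beta_{\nu_l-1}.$$

*Proof.* Wire the layers in the order $1,2,\dots$, never creating a cycle. Just before layer $l$ is wired, the $\nu_l$ classes above it form $\delta_l$ components, of total weight $\beta_{\nu_l-1}$. The lower classes are still isolated. The slots of layer $l$ must go to distinct components among these $\delta_l$, which proves the first assertion.

For a partial wiring, let $\Pi$ be the product of the $b$-weights of all its components, including the isolated classes. Suppose the slots of layer $l$ go to an ordered list of components with weights $x_0,\dots,x_{\rho_l}$. Summing over the choice of a class in each component gives the factor $x_0\cdots x_{\rho_l}$. Merging these components multiplies $\Pi$ by

$$\frac{x_0+\dots+x_{\rho_l}}{x_0\cdots x_{\rho_l}}.$$

Each available component occurs in $(\rho_l+1)!\binom{\delta_l-1}{\rho_l}$ ordered lists. Therefore wiring layer $l$ multiplies the sum of $(\text{weight})\times\Pi$ over partial wirings by $(\rho_l+1)!\binom{\delta_l-1}{\rho_l}\beta_{\nu_l-1}$.

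Initially this sum is $\prod_rb(K_r)$. After layer $p$ there are $\rho_{p+1}$ components, and the ways of wiring the last layer have total weight $\rho_{p+1}!\,\Pi$. ∎

## 5. PROOF OF THEOREM 2.4

Let $\mathcal E$ be a Poisson process of edges with intensity $a_ib_j\,dc$. The cheapest edges then have the required independent $\exp(a_ib_j)$ costs.

Densities of frames are taken with respect to counting measure on the two chains and Lebesgue measure on $(y_0,\dots,y_{k-1},u_1,\dots,u_p)$. Frames with equal heights form a null set and will be ignored. For a frame, put

$$\Lambda=\sum_{i,j}a_ib_j\,(y(j)-u(i))_+ .$$

For $l\le p$, let $w_l$ be the sum of $\prod a_i$ over the ordered tuples that form a spanning circuit of $\mathsf M_l$. Let $w_{p+1}$ be the same sum over the ordered bases of $\mathsf M_{p+1}$. Define

$$f=e^{-\Lambda}\,w_{p+1}\prod_{r<k}b(K_r)\prod_{l\le p}w_l\binom{\delta_l-1}{\rho_l}\beta_{\nu_l-1}\tag{5.1}$$

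on admissible frames, and $f=0$ on all others.

**Step 1: The expected number of certificates has density $f$.** Fix the two chains. List the tight edges of each layer in some order, and apply the Mecke formula to the resulting $(k+p)$-tuple. Each certificate is counted $\rho_{p+1}!\prod_{l\le p}(\rho_l+1)!$ times.

Fix the rows and columns of the tuple, subject to (b) and (c). The costs of its edges are the differences $y_r-u_l$ along a spanning tree, with $u_{p+1}=0$. The map from heights to costs is therefore a linear bijection of determinant $\pm1$. The costs are positive exactly when each edge goes to a class higher than its layer.

The frame is a certificate with exactly these tight edges if and only if no other edge lies in the region $\{c\le y(j)-u(i)\}$. This has probability $e^{-\Lambda}$. The tuple thus contributes the density

$$e^{-\Lambda}\prod_{(i,j)\text{ tight}}a_ib_j .\tag{5.2}$$

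Summing over the rows gives $w_1\cdots w_{p+1}$, and summing over the columns gives $Z$. We divide by the number of orderings and apply Lemma 4.3 to obtain (5.1).

**Step 2: A random frame with density $f$.** In the row process, let $J_t$ be the set of coloops and $D_t$ the span of the other arrivals. Then $J_t$ is independent in $\mathsf M/D_t$, and

$$R_t=\operatorname{rk}D_t+I_t.\tag{5.3}$$

Suppose a row $i$ arrives when the state is $(D,J)$. Earlier arrivals that were not coloops do not become coloops. The new coloops are those of $J+i$ in $\mathsf M/D$. There are three cases.

- If $i\in D$, the state does not change.
- If $i\notin\operatorname{span}(D\cup J)$, then $i$ is added to $J$. We call this a *birth*.
- Otherwise $i$ forms a unique circuit in $\mathsf M/D$ with a nonempty subset of $J$. That subset leaves $J$, and $D$ grows to the span of $D$ and the circuit. We call this a *collapse*.

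Stop the process at $\tau_k$, the time of the $k$th birth. Births and collapses occur at total rate $a(A\setminus D_t)$. So a specified sequence of them, with specified rows and times, has density

$$\Big(\prod a_i\Big)\exp\Big(-\int_0^{\tau_k}a(A\setminus D_t)\,dt\Big).\tag{5.4}$$

Take the independent random flag, and define the height at time $t$ by

$$h(t)=\int_t^{\tau_k}\frac{dv}{\beta_{R_v}}.$$

Let $t_1<\dots<t_p$ be the times of the collapses. Set $y_r=h(\tau_r)$, $u_l=h(t_l)$ and $F_l=D_{t_l}$. This defines a random frame.

At a time $t$ between events, the classes above $h(t)$ are $K_0,\dots,K_{R_t}$, and the rows above $h(t)$ form $D_t$. By (5.3), there are $\delta_l-1$ coloops just before $t_l$. Since $\rho_l$ of them are then removed, the frame is admissible. Its density is a product of four factors.

*The flag.* It has probability $\prod_rb(K_r)/\beta_r$.

*The Jacobian.* Each of the $k+p$ time gaps equals the corresponding height gap multiplied by the current value of $\beta_{R_t}$. This value is $\beta_r$ for the gap ending at $\tau_{r+1}$, and $\beta_{\nu_l-1}$ for the gap ending at $t_l$. The Jacobian is $\prod_r\beta_r\prod_l\beta_{\nu_l-1}$.

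*The exponential.* The integral in (5.4) equals

$$\int_0^\infty a\{i:u(i)<h\}\ b\{j:y(j)>h\}\,dh=\Lambda .$$

*The rows.* The frame fixes the order of the births and collapses. At collapse $l$ there are $\binom{\delta_l-1}{\rho_l}$ choices for the positions of the earlier births that are removed. The rows in these positions, followed by the row causing the collapse, must form a spanning circuit of $\mathsf M_l$. The births that are never removed must form a basis of $\mathsf M_{p+1}$.

Conversely, fill the positions in any way that meets these conditions. The rows in the birth positions form a basis of $\mathsf M$. By induction on $l$, the row in collapse position $l$ is spanned by earlier births and creates the prescribed circuit. So the filling is a valid sequence with the given chain. The sum of $\prod a_i$ over valid sequences is therefore $w_{p+1}\prod_{l\le p}w_l\binom{\delta_l-1}{\rho_l}$.

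The product of the four factors is (5.1).

**Step 3: Conclusion.** By Step 2, $f$ has total mass 1. By Step 1, the expected number of certificates is 1, and by Lemma 4.2 there is never more than one. Hence there is almost surely exactly one, and it has the law of the frame in Step 2. For that frame, (5.3) gives

$$\sum_ry_r-\sum_l\rho_lu_l=\int_0^\infty\Big(\#\{r:y_r>h\}-\operatorname{rk}\{i:u(i)>h\}\Big)dh=\int_0^{\tau_k}\frac{1+I_t}{\beta_{R_t}}\,dt .$$

Also $y(j)=h(\tau_{r(j)})$. The theorem now follows from (4.1). ∎

Applying the Mecke formula in Step 1 with a test function of the remaining edges also gives the following.

**Corollary 5.1.** *Given the certificate and its tight edges, the other edges form a Poisson process of intensity $a_ib_j\,dc$ on $\{c>(y(j)-u(i))_+\}$. In particular, the edges of cost greater than $y_0$ form a Poisson process of the original intensity.*

## 6. FACTORS AND THE TRAVELING SALESMAN PROBLEM

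Replace each edge of $K_{n,n}$ by a sequence of parallel edges whose costs form an independent rate 1 Poisson process. A *$d$-factor* is a set of edges that meets every vertex exactly $d$ times. Let $C_n^{(d)}$ be its least cost. Let $W_n$ be the least cost of a Hamilton cycle. For $n\ge2$, an optimal Hamilton cycle uses only the cheapest edge of a pair, so $W_n$ is the optimal tour cost in $K_{n,n}$ with i.i.d. $\exp(1)$ costs.

Let $P$ be a rate 1 Poisson counting process, and put

$$\phi(t)=\mathbb E\min(P_t,d),\qquad q(t)=\phi'(t)=\mathbb P(P_t<d),\qquad\kappa(t)=-q'(t)/q(t)\in[0,1].$$

Throughout this section, $s=s(t)$ is defined by $\phi(t)+\phi(s)=d$. Set

$$\mu_d=\int_0^\infty\frac{tq(t)}{q(s)}\,dt,\qquad\sigma_d^2=\mathbb E\xi^2+\mathbb E\eta^2,$$

where

$$\xi=\int_0^\infty\left(\frac{\overline{P_t\mathbf 1\{P_t\le d\}}}{q(s)}-\frac{tq(t)\kappa(s)}{q(s)^2}\,\overline{\min(P_t,d)}\right)dt,$$

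$$\eta=\int_0^\infty\frac{tq(t)}{q(s)^2}\Big(\kappa(s)\,\overline{(d-P_s)_+}-\overline{\mathbf 1\{P_s<d\}}\Big)dt .$$

**Theorem 6.1.** *For each fixed $d\ge1$, we have $0<\sigma_d^2<\infty$ and $\sqrt n\,(C_n^{(d)}-\mu_d)\Rightarrow\mathcal N(0,\sigma_d^2)$.*

**Theorem 6.2.** *The expected number of cycles in the cheapest 2-factor is at most $2H_n$. With probability tending to 1,*

$$0\le W_n-C_n^{(2)}\le4n^{-2/3}\log^6n .$$

*Consequently $\sqrt n\,(W_n-\mu_2)\Rightarrow\mathcal N(0,\sigma_2^2)$.*

Since $s'(t)=-q(t)/q(s)$, the constant $\mu_d$ is the area under the curve $s(t)$. For $d=2$ this is Wästlund's curve $(1+t/2)e^{-t}+(1+s/2)e^{-s}=1$, and $\mu_2\approx4.083$ is twice the constant in [19]. The case $d=1$ of Theorem 6.1 is the central limit theorem for assignments, which is due to Mordant [13].

### 6.1. The Law of the Cheapest Factor

Give each end of each edge an independent uniform label from $\{1,\dots,N\}$, where $N>d$. Take the rows and columns to be the pairs (vertex, label), each of weight $1/N$. Call a set independent if it contains at most $d$ pairs at each vertex. Both matroids have rank $k=dn$, and the assignments are the $d$-factors whose labels at each vertex are distinct. We call this the *labeled problem*. For fixed $n$, its optimum is the cheapest $d$-factor with probability tending to 1 as $N\to\infty$.

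In the row and column processes, the arrivals at the $2n$ vertices form independent rate 1 Poisson processes $P^i$ and $\tilde P^j$. With probability tending to 1 as $N\to\infty$, the first $d+1$ labels at each vertex are distinct. In that case

$$R_t=\sum_i\min(P_t^i,d),\qquad I_t=\sum_iP_t^i\mathbf 1\{P_t^i\le d\}.$$

On the column side, put

$$U_v=\#\{j:\tilde P_v^j<d\},\qquad V_v=\sum_j(d-\tilde P_v^j)_+ .$$

The process $V$ decreases in unit steps from $dn$ to 0. The process $U$ changes only when $V$ does, and then by at most one. So $U_v=g(V_v)$ for a random nondecreasing 1-Lipschitz function $g$ with $x/d\le g(x)\le x$. When the labels are distinct as above, $\beta_r$ differs from $g(r+1)$ by at most $dn/N$. Letting $N\to\infty$ in Theorem 2.4 gives

$$C_n^{(d)}\overset d=\int_0^{\tau_k}\frac{1+I_t}{g(1+R_t)}\,dt.\tag{6.1}$$

### 6.2. Proof of Theorem 6.1

Implied constants depend only on $d$. Set $g(dn+1)=n$ and $Q_t=g(1+R_t)$. Then $Q_t\ge(1+R_t)/(d+1)$, so $I_t/Q_t\le d+1$.

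**Step 1: Removing the stopping time.** At rank $r$, the rank increases at rate at least $(k-r)/d$. Hence $\mathbb E\tau_k\le dH_k$ and

$$\mathbb E\int_0^{\tau_k}\frac{dt}{Q_t}\le\sum_{r<k}\frac{d^2}{(k-r)(r+1)}=O\Big(\frac{\log n}n\Big).$$

The proof of Lemma 2.6 applies to the present process, with "$i$ is not spanned" read as $P^i_t<d$. It gives $\mathbb E\int_{\tau_k}^\infty I_t/Q_t\,dt=\mathbb E\tau_k/n$. So (6.1) differs from $\int_0^\infty I_t/Q_t\,dt$ by $O(\log n/n)$ in $L^1$. It remains to find the limit law of $\int_0^\infty\Delta_n(t)\,dt$, where

$$\Delta_n(t)=\sqrt n\left(\frac{I_t}{Q_t}-\frac{tq(t)}{q(s)}\right).$$

**Step 2: An integrable bound.** We have

$$\mathbb ER_t=\mathbb EV_s=n\phi(t),\qquad\mathbb EI_t=ntq(t)\le n\phi(t),\qquad\mathbb EU_s=nq(s),$$

and $\phi(t)/d\le q(s)\le\phi(t)$. Each of these four variables is a sum of independent terms in $[0,d]$, so its variance is at most $d$ times its mean. Since $g$ is 1-Lipschitz,

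$$\|Q_t-nq(s)\|_2\le\|1+R_t-V_s\|_2+\|\bar U_s\|_2=O\big(1+\sqrt{n\phi(t)}\big).$$

We use the two identities

$$\frac{\Delta_n(t)}{\sqrt n}=\frac{\bar I_t}{nq(s)}-\frac{I_t}{Q_t}\cdot\frac{Q_t-nq(s)}{nq(s)}=\frac{\bar I_t}{Q_t}-\frac{tq(t)}{q(s)}\cdot\frac{Q_t-nq(s)}{Q_t}.$$

For $1/n\le t\le1$ we have $\phi(t)\asymp t$, and the first identity gives $\|\Delta_n(t)\|_2=O(t^{-1/2})$. The same bound holds for $t<1/n$, because $\Delta_n=O(\sqrt n)$.

The event $\Omega_n=\{R_1\ge n\phi(1)/2\}$ has probability tending to 1. On it, $1/Q_t=O(1/n)$ for all $t\ge1$. The second identity then gives $\|\Delta_n(t)\mathbf 1_{\Omega_n}\|_2=O(\sqrt{tq(t)})$ for $t\ge1$. Thus $\|\Delta_n(t)\mathbf 1_{\Omega_n}\|_2\le\psi(t)$ for an integrable function $\psi$ that does not depend on $n$.

**Step 3: Linearization.** Fix $t>0$. Let $s_n$ be the first time at which $V$ equals $1+R_t$. It exists with probability tending to 1, and then $Q_t=U_{s_n}$. By the law of large numbers and monotonicity, $s_n\to s$ in probability.

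Both $U/n$ and $V/n$ are sums of at most $d$ empirical survival functions of continuous laws. By Donsker's theorem, $\bar U/\sqrt n$ and $\bar V/\sqrt n$ are asymptotically equicontinuous. The equation $V_{s_n}=1+R_t$ therefore gives

$$nq(s)(s_n-s)=\bar V_s-\bar R_t+o_P(\sqrt n),$$

and so

$$Q_t-nq(s)=\bar U_s+\kappa(s)(\bar R_t-\bar V_s)+o_P(\sqrt n).$$

It follows that $\Delta_n(t)-L_n(t)\to0$ in probability, where

$$L_n(t)=\frac1{\sqrt n}\left(\frac{\bar I_t}{q(s)}-\frac{tq(t)}{q(s)^2}\big(\bar U_s+\kappa(s)\bar R_t-\kappa(s)\bar V_s\big)\right).$$

By the variance bounds in Step 2, each term of $L_n(t)$ has $L^2$ norm $O(\psi(t))$. Hence $(\Delta_n(t)-L_n(t))\mathbf 1_{\Omega_n}\to0$ in $L^1$ for each $t$. By dominated convergence, its integral over $t$ also tends to 0 in $L^1$.

Finally, $\int_0^\infty L_n(t)\,dt=n^{-1/2}\big(\sum_i\xi_i+\sum_j\eta_j\big)$, where the $\xi_i$ and $\eta_j$ are independent copies of $\xi$ and $\eta$. They are centered, and they are square integrable by Minkowski's inequality. The classical central limit theorem applies. The variance is positive because $\xi$ is strictly increasing in the $(d+1)$st arrival time of $P$ when the earlier ones are fixed. ∎

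**Remark 6.3.** For $d=1$ we have $\eta=0$ and $\xi=\log(e^{X+Y}-1)-X/(1-e^{-X})$, with $X,Y$ independent $\exp(1)$. Integration gives $\sigma_1^2=4\zeta(2)-4\zeta(3)$, the constant of [18].

### 6.3. Proof of Theorem 6.2

We work with the labeled problem for $d=2$ and $N\ge3$. All estimates will be uniform in $N$.

**Step 1: Counting cycles.** Read a column flag from $G_0$ upward. Each column vertex contributes two classes. The first is a single label, which we call an *opening*. The second consists of the other $N-1$ labels, and we call it a *closing*. The sequence of openings and closings is the *pattern* of the flag, and it determines the weights $b(K_r)$.

By Lemma 4.2, the optimal 2-factor has one edge in each class. Index its $2n$ edges by the indices of their classes. The row vertices pair up these indices, and so do the column vertices. The cycles of the factor are the cycles in the union of the two pairings.

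Sum (5.2) over the choices of columns within their classes. The result depends on the flag only through its pattern. The row pairing is determined by the rows and class indices of the tight edges. Hence, given the pattern and the row pairing, the flag is uniform among the flags with that pattern. Every pairing of openings with later closings comes from $n!\,N^n$ flags. We can therefore generate the column pairing by taking the closings in order and pairing each with a uniform choice among the $o$ earlier openings that are still unpaired.

A closing that is about to be paired is one end of a path in the union built so far. It completes a cycle only if it chooses the other end, which has probability at most $1/o$. So the expected number of cycles is at most $\mathbb E\sum_{\text{closings}}1/o$.

The flag of the certificate has the law of the random flag. In the column process, closings occur at rate $o(1-1/N)$. Thus $\mathbb E\sum1/o$ is at most the expected time for that process to reach full rank. Each vertex needs an $\exp(1)$ time followed by an $\exp(1-1/N)$ time, so

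$$\mathbb E(\text{number of cycles})\le\Big(1+\frac N{N-1}\Big)H_n.\tag{6.2}$$

Letting $N\to\infty$ proves the first assertion.

**Step 2: The largest height.** In either matroid, the complement of a flat of corank $x$ has weight at least $x/4$. By Section 5, $y_0$ is distributed as $\sum_r(\tau_{r+1}-\tau_r)/\beta_r$. Therefore

$$\mathbb Ey_0\le\sum_{r<k}\frac{16}{(k-r)(r+1)}=O\Big(\frac{\log n}n\Big).$$

By this, (6.2) and Markov's inequality, with probability tending to 1 there are at most $\log^2n$ cycles and $y_0\le(\log^2n)/n$. Condition on a certificate and tight edges for which both bounds hold.

**Step 3: Patching.** Put $\varepsilon=n^{-2/3}\log^2n$. In round $z=1,2,\dots$ we use the edges with costs in $(y_0+(z-1)\varepsilon,\ y_0+z\varepsilon]$. By Corollary 5.1, each row vertex is joined to each column vertex by such an edge with probability $\theta=1-e^{-\varepsilon}$, independently over pairs and rounds.

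Let $v_1v'_1v_2v'_2\cdots v_\ell v'_\ell$ be the longest current cycle, where primes denote column vertices. Then $\ell\ge n/\log^2n$. Delete an edge of another cycle, leaving a path from a row vertex $x$ to a column vertex $x'$. Suppose that, for some $i$ and $j$, the round contains the three edges

$$xv'_i,\qquad v_jx',\qquad v_{i+1}v'_j .$$

Deleting $v'_iv_{i+1}$ and $v_jv'_j$ cuts the long cycle into a path from $v_{i+1}$ to $v_j$ and a path from $v'_j$ to $v'_i$. The three new edges join the three paths into one cycle.

The three kinds of new edge lie on disjoint sets of vertex pairs. Except with probability $2e^{-\ell\theta/8}$, the first two kinds supply at least $\ell\theta/2$ choices each for $i$ and $j$. The round therefore fails with probability at most

$$2e^{-\ell\theta/8}+e^{-\ell^2\theta^3/4}=e^{-\Omega(\log^2n)}.$$

There are fewer than $\log^2n$ rounds, so with probability tending to 1 they all succeed. The result is a Hamilton cycle. For large $n$, the added cost is at most

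$$3\log^2n\,(y_0+\varepsilon\log^2n)\le4n^{-2/3}\log^6n .$$

Letting $N\to\infty$ gives the upper bound on $W_n-C_n^{(2)}$. The lower bound holds because a tour is a 2-factor. The difference is $o(n^{-1/2})$ in probability, so the limit law follows from Theorem 6.1. ∎

## 7. CONCLUDING REMARKS

The column-deletion costs of [15] are one half of an optimal dual solution. Their exponential increments are the rescaled waiting times between births in the row process. The other half of the dual solution is recorded by the collapses, and the two halves together give the law of the optimal cost.

The proof uses exponential costs with rates of product form, and it uses the bipartite structure. It gives no corresponding identity for matchings or tours in the complete graph $K_n$. It also treats one value of $k$ at a time, and leaves open the joint law of the increments of [15] across different sizes.

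Finally, $C$ is unchanged when the two matroids are exchanged, while the integral in Theorem 2.4 treats them quite differently. A direct measure-preserving map explaining this symmetry would be of interest even in the case of Corollary 2.7.
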